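# A Nonperturbative Nonlinear Shannon Limit for Gaussian-Like Signals in Band-Limited Fiber with Many Wavelengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Shannon limit of wavelength-division multiplexing (WDM) is usually derived from an approximate channel model or a suboptimal receiver. We prove such a limit for the band-limited stochastic nonlinear Schrödinger equation, with arbitrary dispersion, no expansion in the nonlinearity, and optimal single-wavelength detection. The model has periodic frames, $M$ users with $n$ Fourier modes each, distributed amplifier noise, and receiver noise. If $M\ge64n$, each user's mutual information is at most a constant times one plus the total negentropy of the inputs, uniformly in the power. In particular, it is bounded for equal-power Gaussian inputs. If $n=1$, the user's own negentropy can be replaced by a logarithmic moment. For every $n$ and an unrestricted primary input, the capacity pre-log per mode is at most $18M^{-1/3}$ when the interferers scale fixed distributions of finite differential entropy with the power. The constants in the boundedness results are not explicit, and boundedness of the unrestricted capacity remains open.

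## I. Introduction

On a linear Gaussian channel, any rate can be reached by raising the power. The rates usually computed for optical fibers instead reach a maximum, known as the *nonlinear Shannon limit* [1]–[3]. These rates are lower bounds, typically obtained with a mismatched receiver. Secondini and Forestieri [4] showed that the limit disappears under better detection in several of the approximate models used to derive it. They pointed out that the existence of a true limit had not been demonstrated.

The known upper bounds do not decide this question, even for Gaussian inputs. The bound $\log(1+\mathrm{SNR})$ of [5] grows with the power, as does the bound with pre-log $1/2$ for dispersion-free fiber [6]. The multiuser analyses in [7]–[9] concern perturbative models. When four-wave mixing is omitted, exactly solvable WDM models have unbounded rates [10].

The closest earlier result is due to Agrell and Karlsson [11]. They showed that the answer depends on the *behavioral model*, which specifies how the interferers respond to the primary user. For a first-order model of three wavelengths, they proved that Gaussian interferers of equal power drive the primary rate to zero. That model does not conserve energy, and its interference power grows as the cube of the launch power. They asked what happens with strong nonlinearity, dispersion, and more users.

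We address these three extensions together, using the full coupled-mode equations with distributed noise. There are $M$ users with $n$ modes each and power at most $P$ per mode. Let $D_j$ be the negentropy of input $X_j$, that is, the amount by which its differential entropy falls short of that of a Gaussian input of power $P$. The main results are as follows.

- If $M\ge64n$, then $I(X_k;Y_k)\le A(1+\sum_jD_j)$, with $A$ independent of $P$ and of the inputs (Theorem 7). Equal-power Gaussian signaling therefore has a finite limit under optimal single-wavelength detection.
- If $n=1$ and $M\ge64$, then $D_k$ can be replaced by $\mathbb E\log^+(P/|X_k|^2)$ (Theorem 9). This covers primary users with ring formats or QAM of any size.
- If the interferers scale fixed distributions of finite entropy with $P$, then the primary capacity has pre-log at most $18M^{-1/3}$ per mode, for every $n$ (Theorem 11).

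To our knowledge, the first two are the first power-independent upper bounds on mutual information for a nonperturbative dispersive WDM model with four-wave mixing.

At high power, the fiber is arbitrarily many nonlinear lengths long and its dynamics may be chaotic. We make no ergodicity assumption. Instead, we show that amplifier noise hides an extra nonlinear length of fiber at either end. The input and output then behave as random points on two short curves. We prove that such points share only bounded information, however the two curves are coupled.

The first step relies on the conversion of power noise into an error in the accumulated nonlinearity, as in the Gordon–Mollenauer effect [12]. Shear caused by a scaling symmetry was used to bound Lyapunov exponents in [13], and our proof uses coupling by change of measure [14]. The second step is related to Bourgain's maximal theorem for curves [15].

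Sections II–IV define the channel, the behavioral models, and the information measures. Upper and lower bounds are proved in Secs. V and VI and applied to the behavioral models in Sec. VII. Section VIII discusses their scope.

Logarithms are natural. The Lebesgue measure of a set $S$ is $|S|$. The positive constants $C$ and $c$ may change between lines. They depend on the link parameters, but never on the power or the input distributions.

## II. System Model

We consider a single-polarization fiber with ideal distributed amplification. An ideal distributed filter [16] confines the field to the WDM band. On a periodic frame, the field has $N=nM$ Fourier coefficients $u=(u_1,\dots,u_N)$. With the length and the nonlinear coefficient normalized to one,

$$du=\big(i\beta u+K(u)\big)\,dz+\sigma\,dW,\qquad 0\le z\le1,\tag{1}$$

$$K(u)_r=i\sum_{r_1-r_2+r_3=r}u_{r_1}u_{r_2}^*u_{r_3}.$$

All indices lie in $\{1,\dots,N\}$. The dispersion $\beta$ is any real diagonal matrix, $W$ is a standard complex Brownian motion, and $\sigma>0$.

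User $j$ controls the $j$th block of $n$ consecutive modes, so $u(0)=(X_1,\dots,X_M)$. The inputs are independent and satisfy $\mathbb E\|X_j\|^2\le nP$. Fix any primary user $k$, and let $\Pi$ select its block. Its receiver observes

$$Y_k=\Pi u(1)+Z,\tag{2}$$

where $Z$ is independent circular Gaussian noise of variance $\sigma_0^2>0$ per mode. Frames are independent channel uses. For $n=1$ and $M=3$, the noiseless equations are the three-wave system [17] on which [11] is based.

Let $\Phi_t$ be the flow of $\dot u=K(u)$. It preserves norm and volume, commutes with multiplication by $e^{i\theta}$, and satisfies $\Phi_{t/Q}(\sqrt Qv)=\sqrt Q\,\Phi_tv$. The curve traced by the primary wavelength is

$$\Gamma_v(t)=\Pi\Phi_tv.$$

We write $B_r$ for the closed ball of radius $r$ in $\mathbb C^N$, and $B'$ for the unit ball in $\mathbb C^{N-n}$.

The drift in (1) is orthogonal to $u$. By Itô's formula, $\|u(z)\|$ is a Bessel process with the same law as $\|u(0)+\sigma W(z)\|$. In particular, solutions do not explode.

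For an energy scale $Q\ge1$, let $\Psi v$ denote the random vector $u(1)/\sqrt Q$ obtained from $u(0)=\sqrt Qv$ with fresh noise. It has three properties.

- **(P1)** If $U$ has density at most $L$, then so does $\Psi U$.
- **(P2)** $\Psi(e^{i\theta}v)$ has the same law as $e^{i\theta}\Psi v$.
- **(P3)** $\Pr[\Psi v\notin B_2]\le Ce^{-cQ}$ for $v\in B_{3/2}$.

For (P1), the drift is Hamiltonian and the noise is additive. For each noise path, the solution map is therefore injective and volume preserving on its domain. Property (P2) follows from circular symmetry, and (P3) from the law of $\|u(1)\|$.

## III. Behavioral Models

Following [11], we distinguish three models.

- **(a)** The interferer distributions do not depend on $P$.
- **(b)** The interferers send $X_j=\sqrt P\,\xi_j$, where the laws of the $\xi_j$ are fixed and $\mathbb E\|\xi_j\|^2\le n$.
- **(c)** All users have the same distribution.

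In each case, $C_k(P)$ is the supremum of $I(X_k;Y_k)$ over primary inputs with $\mathbb E\|X_k\|^2\le nP$. As in [11], the receiver knows the interferers' distributions but not their codebooks. Under (a) and (b), the channel law is fixed once $P$ is fixed, and $C_k(P)$ is the capacity of that memoryless channel.

## IV. Information Theory

The negentropy of input $j$ is

$$D_j=n\log(\pi eP)-h(X_j)\in[0,\infty].$$

We use the variational inequality for relative entropy,

$$\mathbb E_\mu\log g\le D(\mu\|\nu)+\log\mathbb E_\nu g.\tag{3}$$

We also use the polynomial sublevel estimate [18]. If a real polynomial $p$ of degree at most $d$ has $\sup|p|\ge c$ on a fixed ball, then within that ball

$$|\{|p|\le\eta\}|\le C\eta^{1/d}.\tag{4}$$

The output power and the receiver noise give $I(X_k;Y_k)\le n\log(1+P)+C$. In the upper bounds we may therefore assume that $P$ exceeds a fixed constant.

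Let $Q$ be the smallest of $P,2P,4P,\dots$ for which $\|u(0)\|^2\le Q$. Put

$$V=u(0)/\sqrt Q,\qquad X=\Pi V,\qquad Z'=Z/\sqrt Q,\qquad Y=\Pi\Psi V+Z',$$

and let $X'$ contain the remaining coordinates of $V$. Let $f(x,\cdot)$ be the density of $Y$ given $Q$ and $X=x$. It is a Gaussian mixture, so it is continuous and at most $CQ^n$.

Let $\delta$ be the relative entropy of the law of $V$ given $Q$ with respect to the uniform law on $B_1$. Define $\delta'$ in the same way for $X'$ given $(Q,X)$, using $B'$.

**Lemma 1.** *For $P\ge1$, we have $\mathbb E\log(Q/P)\le C$ and*

$$I(X_k;Y_k)\le C+\mathbb E\log f(X,Y),$$

$$\mathbb E\delta\le C+\sum_jD_j,\qquad \mathbb E\delta'\le C+\sum_{j\ne k}D_j.$$

*Proof.* Since $\mathbb EQ\le(1+2N)P$, the nonnegative integer $\log_2(Q/P)$ has bounded mean and hence bounded entropy. The conditional second moment of $Y$ is bounded, so $h(Y|Q)\le C$. The first display follows from $I(X_k;Y_k)\le H(Q)+I(X;Y|Q)$. Moreover,

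$$h(V|Q)\ge\sum_jh(X_j)-H(Q)-N\,\mathbb E\log Q\ge-C-\sum_jD_j.$$

By independence of the inputs, the same argument applies to $h(X'|Q,X)$ with $j=k$ omitted. ∎

## V. Upper Bounds

### A. Noise hides the length of the fiber

The next lemma adds a short dispersionless, noiseless fiber at each end of the link. Its cost in relative entropy does not grow with the power.

**Lemma 2.** *There is a constant $Q_0\ge12$ such that, for $Q\ge Q_0$, $v\in B_1$, $a,b\in[0,1]$, and $\|e\|\le1/Q$,*

$$D\Big(\operatorname{law}(\Pi\Psi v+Z')\,\Big\|\,\operatorname{law}\big(\Pi\Phi_b\Psi(\Phi_av+e)+Z'\big)\Big)\le C.$$

*Proof.* We work in the units of (1), with $u(0)=\sqrt Qv$. The variable $R=\sup_z\|u(z)\|$ is stochastically bounded by $\sqrt Q+\sigma\sup_z\|W(z)\|$. For $0\le t\le1/Q$ and $z+t\le1$, Gronwall's inequality gives

$$\|u(z+t)-\Phi_tu(z)\|\le e^{CR^2/Q}\Big(\frac{CR}Q+\sigma\sup_{r\le t}\|W(z+r)-W(z)\|\Big).$$

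For $Q_0$ large enough, Hölder's inequality yields

$$\|R\|_{L^6}\le C\sqrt Q,\qquad\|u(z+t)-\Phi_tu(z)\|_{L^6}\le CQ^{-1/2}.\tag{5}$$

Set $s=(a+b)/Q$, $\chi(t)=6t(1-t)$, and

$$z(t)=\frac aQ+t-s\int_0^t\chi(r)\,dr.$$

Then $z$ maps $[0,1]$ onto $[a/Q,1-b/Q]$, with $1/2\le z'\le1$ and $z'(0)=z'(1)=1$. Define $y(t)=\sqrt{z'(t)}\,u(z(t))$. Because $K$ is cubic, the change of amplitude exactly offsets the change of speed in the nonlinear term:

$$dy=\Big(K(y)+iz'\beta y+\frac{z''}{2z'}y\Big)dt+\sigma z'\,d\widetilde W.$$

Here $\widetilde W$ is a Brownian motion in the time-changed filtration.

We next correct the initial value and the noise strength. Put

$$w_0=\sqrt Q(\Phi_av+e),\qquad \kappa_0=w_0-u(a/Q),\qquad G(t)=\int_0^t6r\,d\widetilde W(r),$$

$$\kappa(t)=(1-Qt)_+\kappa_0+s\sigma(1-t)G(t),\qquad w=y+\kappa.$$

Then $w(0)=w_0$ and $w(1)=u(1-b/Q)$. Since $z'+s\chi=1$,

$$dw=\big(i\beta w+K(w)+g\big)dt+\sigma\,d\widetilde W,$$

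with the adapted drift

$$g=K(y)-K(y+\kappa)-i\beta\kappa-is\chi\beta y+\frac{z''}{2z'}y-Q\kappa_0\mathbf 1_{t<1/Q}-s\sigma G.$$

By (5), $\|\kappa_0\|_{L^6}\le CQ^{-1/2}$. Hence

$$\|\kappa(t)\|_{L^6}\le C\big(Q^{-1}+Q^{-1/2}\mathbf 1_{t<1/Q}\big).$$

We also have $\|K(y)-K(y+\kappa)\|\le C(\|y\|^2+\|\kappa\|^2)\|\kappa\|$ and $s+|z''|\le C/Q$. Therefore

$$\|g(t)\|_{L^2}\le C\big(1+\sqrt Q\,\mathbf 1_{t<1/Q}\big),\qquad\mathbb E\int_0^1\|g\|^2dt\le C.$$

By the entropy form of Girsanov's theorem [19, Prop. 1], the law of $\widetilde W+\sigma^{-1}\int g\,dt$ has relative entropy at most $\sigma^{-2}\mathbb E\int\|g\|^2dt$ with respect to complex Wiener measure. The process $w$ is the solution of (1) driven by this path. By data processing, $w(1)$ has relative entropy at most $C$ with respect to the true fiber output from $w_0$.

Finally,

$$\Pi u(1)+Z=\Pi\Phi_{b/Q}w(1)+(Z+\kappa_1),$$

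where $\mathbb E\|\kappa_1\|^2\le C/Q$ by (5), and $Z$ is independent of $(w(1),\kappa_1)$. By the chain rule and convexity, replacing $Z+\kappa_1$ by $Z$ costs at most $\mathbb E\|\kappa_1\|^2/\sigma_0^2$. Data processing completes the proof. ∎

Together with (3), the lemma gives, for every bounded measurable $\varphi\ge1$,

$$\mathbb E\log\varphi(\Pi\Psi v+Z')\le C+\log\mathbb E\,\varphi\big(\Gamma_{\Psi(\Phi_av+e)}(b)+Z'\big).\tag{6}$$

By Jensen's inequality, (6) also holds for random $a,b,e$ that are independent of the noise. From here on, the fiber enters only through (6) and (P1)–(P3).

### B. The curves traced by one wavelength

We first show that four-wave mixing lets many derivatives of $\Gamma_v$ vary independently. For $m\ge2$, define the real polynomial map

$$F(v)=\big(\Gamma_v^{(j)}(0)/j!\big)_{0\le j<m}\in\mathbb C^{nm}.$$

Its $j$th block is homogeneous of degree $2j+1$. The maximal minors of its real Jacobian are therefore homogeneous of degree $2nm(m-1)$.

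**Lemma 3.** *Let $g\ge1$ be an integer with $8m(n+2g-2)\le N$. The common complex zero set of these minors has codimension at least $g$ in $\mathbb C^{2N}$.*

*Proof.* The reflection $r\mapsto N+1-r$ preserves $K$, so we may assume $kn\le(N+n)/2$. Complexify by treating $v$ and $v^*$ as independent variables, and write $p=\sum v_r\zeta^r$ and $q=\sum v_r^*\zeta^{-r}$. The flow becomes

$$\dot p=i\Pi_+(p^2q),\qquad\dot q=-i\Pi_-(q^2p),$$

where $\Pi_\pm$ retains the exponents in $\pm[1,N]$.

Put $\omega=n+2g-2$ and $\nu=N-(m-\frac12)\omega$. Consider the $g$-dimensional linear space of points

$$p=\zeta^\nu s,\qquad q=\zeta^{-\nu}s,\qquad s=\sum_{l=0}^{g-1}s_l\big(\zeta^{n/2+l}+\zeta^{-n/2-l}\big).$$

The exponents of $p$ and $q$ are integers. We show that the Jacobian has full rank whenever $s\ne0$. The zero set is a cone, so the codimension bound follows.

The extreme exponents of $s^2$ are $\pm d$ for some $n\le d\le\omega$, and both have the same coefficient $\kappa\ne0$. Modulo $t^m$,

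$$p(t)=pe^{its^2},\qquad q(t)=qe^{-its^2}.$$

Indeed, the exponents of $p(t)$ to this order lie in $[N-(2m-1)\omega,N]\subset[1,N]$, and symmetrically for $q(t)$, so the projections have no effect. The linearized equations, to the required order, are

$$\delta\dot p=i\Pi_+\big(2s^2\delta p+p(t)^2\delta q\big),\qquad \delta\dot q=-i\Pi_-\big(2s^2\delta q+q(t)^2\delta p\big).$$

Start from $\delta p=\zeta^{r'+j'd}$ and $\delta q=0$, with $r'$ in block $k$ and $0\le j'<m$. Modulo $t^m$, the solution is

$$\delta p(t)=\exp(2it\,\Pi_+s^2)\,\delta p,\qquad\delta q(t)=0.$$

To check this, note that all exponents of $q(t)^2\delta p(t)$ through order $t^{m-2}$ are at most $-2N+kn+(4m-3)\omega<-N$. They are removed by $\Pi_-$.

For $r$ in block $k$, the coefficient of $t^j\zeta^r$ in $\delta p(t)$ vanishes unless $r+jd\ge r'+j'd$. It equals $(2i\kappa)^j/j!$ when $(r,j)=(r',j')$. The numbers $r+jd$ are distinct because $d\ge n$. These coefficients thus form an invertible triangular matrix of size $nm$. The perturbations $\delta p=0$, $\delta q=\zeta^{-r'-j'd}$ give the other $nm$ rows in the same way. ∎

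For $\mathbf t=(t_1,\dots,t_m)\in[-1,1]^m$, with repetitions allowed, define the vector of divided differences

$$F_{\mathbf t}(v)=\big(\Gamma_v[t_1],\Gamma_v[t_1,t_2],\dots,\Gamma_v[t_1,\dots,t_m]\big).$$

By the Hermite–Genocchi formula, it is real analytic in $(\mathbf t,v)$, and $F_0=F$. Let $\Delta_{\mathbf t}=\det(DF_{\mathbf t}DF_{\mathbf t}^{\mathsf T})^{1/2}$, which is the Euclidean norm of the vector of maximal minors. Then $|\Delta_{\mathbf t}-\Delta_0|\le C\|\mathbf t\|$ on $B_2$, and for every Borel set $S$,

$$|\{v\in B_2:\Delta_{\mathbf t}(v)\ge\eta,\ F_{\mathbf t}(v)\in S\}|\le C|S|/\eta.\tag{7}$$

To prove (7), partition according to the largest minor, fix the coordinates outside that minor, and apply the area formula. The number of nondegenerate preimages is bounded uniformly in $\mathbf t$ and the fixed coordinates. This holds because the fibers of an analytic map on a compact subanalytic set have a bounded number of connected components [20, Th. 3.14].

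Until Sec. V-D, assume $M\ge64n$ and set $m=8n$. Lemma 3 applies with $g=1$. Call $v$ *$\eta$-regular* if $\Delta_0(v)\ge\eta$. This property is invariant under phase rotations. By (4),

$$|\{v\in B_2:v\text{ is not }\eta\text{-regular}\}|\le C\eta^c.\tag{8}$$

Let $J_1(v)=\Pi v$ be the position of the curve, and let $J_2(v)=(\Pi v,\Pi K(v))$ be its position and velocity. For $G\subset\mathbb C^{\ell n}$ with $\ell\in\{1,2\}$, define

$$\tau_G(v)=|\{t\in[-1,1]:\Phi_tv\text{ is }\eta\text{-regular and }J_\ell(\Phi_tv)\in G\}|.$$

Very few curves spend an appreciable time in a small set.

**Lemma 4.** *For Borel $G\subset\mathbb C^{\ell n}$ and $0<\eta\le1$,*

$$|\{v\in B_2:\tau_G(v)\ge\eta\}|\le C\eta^{-C}|G|^{8n/\ell}.$$

*Proof.* Put $r=m/\ell$. Divide $[-1,1]$ into at most $C/\eta$ intervals of length at most $c\eta$, with $c$ small. If $\tau_G(v)\ge\eta$, the counted times have measure at least $c\eta^2$ in one interval. The $r$-tuples of such times with pairwise distances at least $c\eta^2$ then have measure at least $c\eta^{2r}$, after decreasing $c$.

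By Fubini's theorem, it suffices to bound the measure of those $v$ for which all times in one fixed such tuple are counted. By volume preservation, we may translate the first time to zero. Let $\mathbf t$ list each time $\ell$ times. Regularity gives $\Delta_{\mathbf t}(v)\ge\eta/2$.

The divided differences are obtained from the $r$ values of $J_\ell$ by a square linear map with entries at most $C\eta^{-C}$. Hence $F_{\mathbf t}(v)$ lies in a fixed set of measure at most $C\eta^{-C}|G|^r$. Now apply (7). ∎

The next lemma splits the time spent in a set into contributions from different spatial scales.

**Lemma 5.** *Let $G\subset\mathbb C^n$ be open and contained in the ball of radius 3. For $\lambda\ge1$, there are functions $T_\lambda(y,w)$ on $\mathbb C^{2n}$ with*

$$|T_\lambda|\le1,\quad\|\nabla_yT_\lambda\|\le C\lambda,\quad\|\nabla_wT_\lambda\|\le C\lambda^{2/5},\quad\int_\Omega T_\lambda^2\le C_\Omega\lambda^{-2/5}$$

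*for every bounded $\Omega$, such that for all $v\in B_2$ and $\Lambda\ge1$,*

$$\int_0^1\mathbf 1_G(\Gamma_v(t))\,dt\le C\Lambda^{2n}|G|+C\Lambda^{-1/5}+\sum_{\lambda=\Lambda,2\Lambda,\dots}\int_0^1|T_\lambda(J_2(\Phi_tv))|\,dt,\tag{9}$$

*where the sum is dyadic.*

*Proof.* Let $\psi_\lambda$ be the centered Gaussian density on $\mathbb R^{2n}$ with covariance $\lambda^{-2}I$. Put

$$\phi_\lambda=(\psi_{2\lambda}-\psi_\lambda)*\mathbf 1_G,\qquad s=\lambda^{-3/5},\qquad T_\lambda(y,w)=\frac1s\int_0^s\phi_\lambda(y+tw)\,dt.$$

The first three bounds follow from $|\phi_\lambda|\le1$ and $\|\nabla\phi_\lambda\|\le C\lambda$.

The squared Fourier multiplier of $\psi_{2\lambda}-\psi_\lambda$ is at most $C\|\xi\|/\lambda$. That of the segment average is $\sin^2(s\xi\cdot w/2)/(s\xi\cdot w/2)^2$, whose integral over a bounded set of $w$ is at most $C/(s\|\xi\|)$. Plancherel's theorem gives the bound $C/(s\lambda)=C\lambda^{-2/5}$.

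Since $\Gamma_v''$ is bounded, replacing each arc of duration $s$ by its tangent segment gives

$$\Big|\int_0^1\phi_\lambda(\Gamma_v(t))\,dt-\int_0^1T_\lambda(J_2(\Phi_tv))\,dt\Big|\le C(s+\lambda s^2)\le C\lambda^{-1/5}.$$

Finally, $\psi_\Lambda*\mathbf 1_G\le C\Lambda^{2n}|G|$, and openness gives $\mathbf 1_G\le\liminf_j\psi_{2^j\Lambda}*\mathbf 1_G$. Fatou's lemma and telescoping prove (9). ∎

### C. Bounded information rates

The following lemma allows any dependence between the fields at the two ends of the fiber. This is why the long-distance dynamics need not be analyzed.

**Lemma 6.** *Let $U,U'\in\mathbb C^N$ be arbitrarily dependent random vectors, each with density at most $1/|B_1|$. Let $a,b$ be uniform on $[0,1]$, independent of each other and of $(U,U')$. For every Borel set $S\subset\mathbb C^n\times\mathbb C^n$,*

$$\Pr\big[U,U'\in B_2,\ (\Gamma_U(-a),\Gamma_{U'}(b))\in S\big]\le C|S|^c.$$

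*Proof.* All probabilities and expectations in this proof are restricted to the event $U,U'\in B_2$. By outer regularity, we may assume that $S$ is open, lies in the product of two balls of radius 3, and has $0<|S|\le1$.

Write $\xi=\Gamma_U(-a)$ and $J=J_2(\Phi_bU')$. Apply Lemma 5 to each section $S_x=\{y:(x,y)\in S\}$, obtaining $T_\lambda^x$. Since $\xi$ has bounded density, (9) bounds the required probability by

$$C\Lambda^{2n}|S|+C\Lambda^{-1/5}+\sum_{\lambda=\Lambda,2\Lambda,\dots}\mathbb E|T_\lambda^\xi(J)|.$$

It suffices to show that $\mathbb E|T_\lambda^\xi(J)|\le C\lambda^{-c}$ and then choose $\Lambda=|S|^{-1/(4n)}$.

Put $\eta=\lambda^{-\varepsilon}$, with $\varepsilon>0$ small. Cover $J_2(B_2)$ by disjoint boxes $R$ with sides $\eta/\lambda$ in position and $\eta\lambda^{-2/5}$ in velocity. There are at most $C\eta^{-4n}\lambda^{14n/5}$ boxes, and $T_\lambda^x$ varies by at most $C\eta$ on each. Define

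$$G_R=\{x:\|x\|\le2,\ |T_\lambda^x|\ge\eta\text{ throughout }R\}.$$

If $R(J)$ is the box containing $J$, then

$$\mathbb E|T_\lambda^\xi(J)|\le C\eta+\Pr[\xi\in G_{R(J)}].$$

The $L^2$ bound in Lemma 5 gives $\sum_R|R||G_R|\le C\eta^{-2}\lambda^{-2/5}$. Call $R$ *heavy* if $|G_R|>\lambda^{-3/8}$, and *light* otherwise. The union $H$ of the heavy boxes has $|H|\le C\eta^{-2}\lambda^{-1/40}$. By (8) and Lemma 4 with $\ell=2$,

$$\Pr[J\in H]\le C\eta^c+\eta+C\eta^{-C}\lambda^{-n/10}.$$

For the light boxes, Lemma 4 with $\ell=1$ and a union bound give

$$\Pr[\tau_{G_R}(U)\ge\eta\text{ for some light }R]\le C\eta^{-C}\lambda^{14n/5}\lambda^{-3n}=C\eta^{-C}\lambda^{-n/5}.$$

Outside these two events, condition on $(U,U',b)$, which fixes $R(J)$. The probability over $a$ that $\Phi_{-a}U$ is $\eta$-regular and $\xi\in G_{R(J)}$ is then below $\eta$. Another use of (8) yields

$$\Pr[\xi\in G_{R(J)}]\le C\eta^c+C\eta^{-C}\lambda^{-n/10}.$$

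For $\varepsilon$ small enough, this is at most $C\lambda^{-c}$. ∎

**Theorem 7.** *Consider the channel (1)–(2) with $M\ge64n$. There is a constant $A=A(M,n,\beta,\sigma,\sigma_0)$ such that, for every $k$, every $P>0$, and all independent inputs with $\mathbb E\|X_j\|^2\le nP$,*

$$I(X_k;Y_k)\le A\Big(1+\sum_{j=1}^MD_j\Big).$$

*Proof.* Assume $P\ge Q_0$, and condition on $Q$. Let $V^\circ$ be uniform on $B_1$, and let $a,b$ be independent and uniform on $[0,1]$. Put

$$U=\Phi_aV^\circ,\qquad U'=\Psi U,\qquad\widetilde Y=\Gamma_{U'}(b)+Z'.$$

The vector $U$ is uniform on $B_1$ for every value of $a$, so it is independent of $(a,b)$. Moreover, $\Pi V^\circ=\Gamma_U(-a)$. By (P1), Lemma 6 applies.

The set $\{(x,y):\|x\|\le1,\ f(x,y)>t\}$ has measure at most $C/t$. Conditioning on $Z'$ only translates this set. Lemma 6 and (P3) give

$$\Pr[f(\Pi V^\circ,\widetilde Y)>t]\le Ct^{-c}+Ce^{-cQ}.$$

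Since $f\le CQ^n$, there is a constant $\alpha>0$ for which

$$g(v)=\mathbb E\big[1+f(\Pi v,\widetilde Y)^\alpha\,\big|\,V^\circ=v\big]$$

satisfies $\mathbb Eg(V^\circ)\le C$. Apply (6) with $\varphi=1+f(\Pi v,\cdot)^\alpha$ and $e=0$, and then apply (3):

$$\alpha\,\mathbb E\log f(X,Y)\le C+\mathbb E\log g(V)\le C+\delta+\log\mathbb Eg(V^\circ).$$

Averaging over $Q$ and using Lemma 1 completes the proof. ∎

When each user sends one complex symbol per frame, as in [11], the primary input need not have a density. The proof uses a maximal inequality over phase rotations.

**Lemma 8.** *Let $n=1$ and $M\ge64$. For every open set $G\subset\mathbb C$,*

$$\int_{B_2}\sup_\theta\int_0^1\mathbf 1_G\big(e^{i\theta}\Gamma_v(t)\big)\,dt\,dv\le C|G|^c.$$

*Proof.* We may assume that $G$ lies in the disk of radius 3 and that $0<|G|\le1$. Apply (9) to $e^{i\theta}v$ with $\Lambda=|G|^{-1/4}$. It suffices to prove

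$$\int_{B_2}\sup_\theta\int_0^1\big|T_\lambda(J_2(\Phi_te^{i\theta}v))\big|\,dt\,dv\le C\lambda^{-c}.\tag{10}$$

Put $\eta=\lambda^{-\varepsilon}$. Up to an error $C\eta$, the supremum can be restricted to a grid of $C\lambda/\eta$ angles. The set $H=J_2(B_2)\cap\{|T_\lambda|\ge\eta\}$ has measure at most $C\eta^{-2}\lambda^{-2/5}$. By Lemma 4, $\tau_H(e^{i\theta}v)<\eta$ for all grid angles, except on a set of $v$ of measure at most

$$C\eta^{-C}\lambda\,(\lambda^{-2/5})^4=C\eta^{-C}\lambda^{-3/5}.$$

For the remaining $v$, the time integral at each grid angle is at most $2\eta$ plus the time during which $\Phi_tv$ is not $\eta$-regular. That time does not depend on $\theta$, and its integral over $v$ is at most $C\eta^c$ by (8). Choosing $\varepsilon$ small proves (10). ∎

**Theorem 9.** *Consider the channel (1)–(2) with $n=1$ and $M\ge64$. There is a constant $A=A(M,\beta,\sigma,\sigma_0)$ such that, for every $k$, every $P>0$, and all independent inputs with $\mathbb E|X_j|^2\le P$,*

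$$I(X_k;Y_k)\le A\Big(1+\mathbb E\log^+\frac P{|X_k|^2}+\sum_{j\ne k}D_j\Big).$$

*Proof.* Assume that $P\ge Q_0$ and that the right side is finite. Condition throughout on $Q$ and $X=x\ne0$. Put $\varphi=1+f(x,\cdot)^\alpha$ and

$$g(v)=\mathbb E\sup_\theta\int_0^1\varphi\big(e^{i\theta}\Gamma_{\Psi v}(b)+Z'\big)\,db.$$

By (P2), $g$ is invariant under phase rotations. The open set $\{f(x,\cdot)^\alpha>t\}$ has measure at most $t^{-1/\alpha}$. Integrating Lemma 8 over $t$, and using (P1), (P3), and $f\le CQ$, gives $\int_{B_1}g\le C$ for a small constant $\alpha>0$.

Let $U=e^{i\theta}\Phi_aV$, where the law of $(\theta,a)$, with $a\in[0,1]$, may depend on $V$. By (6) and (3),

$$\alpha\,\mathbb E\log f(x,Y)\le C+\mathbb E\log g(U)\le C-h(U).\tag{11}$$

We choose $\theta$ and $a$ to restore the two real dimensions lost by fixing $x$. Define

$$\rho(V)=\operatorname{Re}\big(x^*\Pi K(V)\big)=\tfrac12\tfrac d{dt}|\Gamma_V(t)|^2\big|_{t=0}.$$

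The second derivative of $|\Gamma_V|^2$ is bounded. Hence there is a constant $c_0>0$ such that $c_0|\rho|\le1$ and $|\Gamma_V(t)|\ne|x|$ for $0<t\le c_0|\rho|$. Given $V$, take $\theta$ uniform on $[0,2\pi)$ and, independently, $a$ uniform on $[0,c_0|\rho|]$.

The map $(\theta,a,X')\mapsto U$ is injective. Indeed, two preimages with $a_1\le a_2$ satisfy $|\Gamma_{V_2}(a_2-a_1)|=|x|$, which forces $a_1=a_2$. Since $x\ne0$, their angles and remaining coordinates then agree.

Because $e^{i\theta}\Phi_a$ preserves volume, the Jacobian of this map is the planar determinant of $ix$ and $\Pi K(V)$. Its absolute value is $|\rho|$. Consequently,

$$h(U)=h(X')+\log(2\pi c_0)+2\,\mathbb E\log|\rho|.\tag{12}$$

As a function of the remaining coordinates $x'$, the ratio $\rho/|x|$ is a polynomial of degree three. Its cubic part is $\operatorname{Re}(e^{-i\arg x}\Pi K(0,x'))$. The polynomial $\Pi K(0,x')$ is nonzero, since it contains $v_{k+1}^2v_{k+2}^*$ or its mirror image. Changing $\arg x$ amounts to rotating $x'$. Thus the supremum of $|\rho|/|x|$ on $B'$ is bounded below uniformly in $x$.

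By (4), $\int_{B'}(|x|/|\rho|)^{1/4}\le C$. Inequality (3) then gives $\mathbb E\log(|x|/|\rho|)\le4\delta'+C$. Combining this with (11) and (12),

$$\alpha\,\mathbb E\log f(x,Y)\le C+9\delta'+\log(1/|x|^2).$$

Finally, $\log(1/|X|^2)\le\log(Q/P)+\log^+(P/|X_k|^2)$. Average and apply Lemma 1. ∎

### D. Unrestricted primary inputs

Now let $n$ be arbitrary, and drop the assumption $M\ge64n$. The full codimension bound in Lemma 3 gives an exponent that does not depend on $n$.

**Lemma 10.** *Let $m\ge2$ and $M\ge40m^3$. There is $t_*\in(0,1]$ such that, for distinct $t_1,\dots,t_m\in[0,t_*]$ and every Borel set $G\subset\mathbb C^n$,*

$$|\{v\in B_2:\Gamma_v(t_i)\in G\text{ for all }i\}|\le C_{\mathbf t}|G|^{m/2}.$$

*Proof.* The *log canonical threshold* of holomorphic functions $p_i$ on a compact set is the supremum of those $s$ for which $(\sum|p_i|^2)^{-s}$ is integrable near that set. We use three known facts.

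1. For homogeneous polynomials of degree $d$ whose common zero set has codimension at least $g$, the threshold is at least $g/d$ [21, Th. 3.4].
2. The threshold is lower semicontinuous under uniform convergence of the $p_i$ on a neighborhood of the compact set [22, Th. 0.2].
3. If the $p_i$ are real on real points, then $(\sum p_i^2)^{-s/2}$ is locally integrable over the real points for $s$ below the threshold. On a log resolution defined over $\mathbb R$, the real integrability conditions form a subset of the complex ones; see [23, Sec. 2].

Take $g=2nm^2$. Then $8m(n+2g-2)\le40nm^3\le N$. By Lemma 3 and the first fact, the maximal minors of $DF$ have threshold at least $m/(m-1)>1$.

For small $\mathbf t$, the minors of $DF_{\mathbf t}$ are holomorphic on a fixed complex neighborhood of $B_2$. They converge there uniformly to those of $DF$ as $\mathbf t\to0$. The other two facts therefore give $\int_{B_2}\Delta_{\mathbf t}^{-1}<\infty$ for all sufficiently small $\mathbf t$.

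Markov's inequality and (7) imply

$$|B_2\cap F_{\mathbf t}^{-1}(S)|\le C_{\mathbf t}(\eta+|S|/\eta).$$

Choose $\eta=|S|^{1/2}$, where $S$ is the image of $G^m$ under the linear map from values to divided differences. ∎

**Theorem 11.** *Consider the channel (1)–(2) under behavioral model (b), and assume that every $\xi_j$, $j\ne k$, has finite differential entropy. For all $n$ and $k$, and every integer $m\ge2$ with $M\ge40m^3$,*

$$\limsup_{P\to\infty}\frac{C_k(P)}{n\log P}\le\frac4m.$$

*In particular, this limit superior is at most $18M^{-1/3}$ for every $M$.*

*Proof.* Fix $\mu>4n/m$ and an integer $L\ge m$. Condition on $Q$ and $X=x$. The set $G=\{y:f(x,y)>Q^\mu\}$ has measure at most $Q^{-\mu}$.

In (6), take $a=0$. Let $b$ be uniform on $L$ fixed distinct points of $[0,t_*]$, and let $e$ be uniform on the ball of radius $1/Q$ in block $k$.

Suppose first that the other coordinates are uniform on $B'$. Then $U=v+e$ lies in $B_{3/2}$ and has density at most $CQ^{2n}$. Put $\widetilde Y=\Gamma_{\Psi U}(b)+Z'$. Unless at least $m$ of the $L$ values of $b$ put $\widetilde Y$ in $G$, the conditional probability of $\widetilde Y\in G$ is below $m/L$. Lemma 10, (P1), and (P3) give

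$$\Pr[\widetilde Y\in G]\le\frac mL+C_LQ^{2n-\mu m/2}+Ce^{-cQ}\le\frac{m+1}L$$

for all sufficiently large $P$, uniformly in $x$ and in the primary distribution. Hence $\varphi=1+L\mathbf 1_G$ satisfies $\mathbb E\varphi(\widetilde Y)\le m+2$.

For the actual law of $X'$, (6) and (3) now give

$$\Pr[Y\in G\mid Q,X=x]\,\log(1+L)\le C+\delta',$$

with $C$ independent of $L$. Since $f\le CQ^n$, Lemma 1 yields

$$I(X_k;Y_k)\le\Big(\mu+n\,\frac{C+\sum_{j\ne k}D_j}{\log(1+L)}\Big)\log P+C_\mu.$$

The $D_j$ are finite and independent of $P$. Take the supremum over primary inputs, and let $P\to\infty$, then $L\to\infty$, and then $\mu\downarrow4n/m$.

For the last assertion, take $m=\lfloor(M/40)^{1/3}\rfloor$ when this is at least 4. Then $4/m\le5(40/M)^{1/3}<18M^{-1/3}$. For smaller $M$, the trivial bound 1 suffices. ∎

## VI. Lower Bounds

Conservation laws show that the assumptions on the interferers cannot simply be removed.

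**Theorem 12.** *Consider the channel (1)–(2) with $n=1$, $k=1$, $M\ge2$, and $P\ge1$. All Gaussian inputs below are circular with zero mean.*

1. *If $X_1$ is Gaussian of power $P$ and the interferers have total power $P'$, then*
$$I(X_1;Y_1)\ge\frac12\log\frac P{1+P'}-C.$$
2. *If each user is silent with probability $1-1/M$ and otherwise Gaussian of power $P$, then*
$$I(X_1;Y_1)\ge\frac{\log P}{2eM}-C.$$
3. *If all users are Gaussian of power $P$, then $I(X_1;Y_1)\ge c$.*

*Proof.* The drift in (1) conserves $S(u)=\sum_r(r-1)|u_r|^2$, because every nonlinear term satisfies $r_1+r_3=r_2+r$. The noise raises its expectation by a constant. We also have $0\le\|u\|-|u_1|\le\sqrt{S(u)}$ and

$$\mathbb E\big[(\|u(1)\|-\|u(0)\|)^2\,\big|\,u(0)\big]\le N\sigma^2.$$

It follows that

$$\mathbb E\big[(|Y_1|-|X_1|)^2\,\big|\,X_1\big]\le C(1+P').\tag{13}$$

Hence $h(|X_1|\mid Y_1)\le\frac12\log(1+P')+C$, whereas $h(|X_1|)\ge\frac12\log P-C$. This proves part 1.

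For part 2, condition on whether user 1 is the only active user. This changes the mutual information by at most $\log2$. The event has probability at least $1/(eM)$, and on it part 1 applies with $P'=0$.

For part 3, the right side of (13) is at most $C_0P$. The events $|X_1|\le\sqrt{C_0P}$ and $|X_1|\ge9\sqrt{C_0P}$ have positive probabilities independent of $P$. By Chebyshev's inequality, the test $|Y_1|>5\sqrt{C_0P}$ distinguishes them with conditional error at most $1/16$. Data processing gives $I(X_1;Y_1)\ge c$. ∎

## VII. Results

### A. Behavioral model (a)

For $n=1$ and fixed interferers of finite power, the edge user has pre-log at least $1/2$. The unbounded growth found in [11] thus persists for this user. Gaussian interferers of power $P''\le P$ have $D_j=\log(P/P'')$. For $P''\ge1$, Theorem 12 therefore also shows that the linear dependence on negentropy in Theorems 7 and 9 has the correct order.

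### B. Behavioral model (b)

Suppose that the interferer formats have finite differential entropy and that $M\ge64n$. By Theorem 7, every scaled primary format of finite differential entropy has bounded mutual information. This includes Gaussian signaling, the usual setting of the nonlinear Shannon limit.

For $n=1$, Theorem 9 gives one bound for any family of primary formats with bounded $\mathbb E\log^+(P/|X_k|^2)$. At power $P$, such families include all PSK formats, uniform square QAM of every even side length, and equiprobable rings with radii proportional to $1,2,\dots,R$ for every $R$. The format may be chosen anew at each power.

For the edge user with $n=1$, $M\ge64$, and equal-power Gaussian inputs,

$$0<c\le I(X_1;Y_1)\le A\qquad(P\ge1).$$

The rate is bounded, as in [11], but it does not decay to zero.

### C. Behavioral model (c)

If $M\ge64n$ and the common input has negentropy $D$, then $I(X_k;Y_k)\le A(1+MD)$. Unbounded rates therefore require unbounded or infinite negentropy. Agrell and Karlsson obtained unbounded growth with discrete constellations, for which $D=\infty$. Theorem 7 shows that some departure of this size from Gaussian signaling is necessary in the present model. Theorem 12 shows that random on–off transmission is sufficient for the edge user when $n=1$.

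## VIII. Conclusions and Discussion

In a band-limited fiber with $M\ge64n$, the rate limit of equal-power Gaussian WDM signals survives optimal single-wavelength detection and holds to all orders in the nonlinearity. It follows from amplifier noise, cubic scaling, volume preservation, and the short-distance structure of four-wave mixing. It holds for every dispersion profile, whether the dynamics are regular or chaotic.

We have not proved that $C_k(P)$ itself is bounded under model (b). For unrestricted primary inputs, Theorem 11 only bounds the pre-log, and its numerical value is informative only for thousands of wavelengths. For $n=1$ and $M\ge64$, Theorem 9 identifies what a counterexample would require: $\mathbb E\log^+(P/|X_k|^2)$ must diverge, so the primary user must rely on symbols far weaker than those of the interferers.

The model assumes periodic frames, one polarization, and a filter that prevents spectral broadening beyond the WDM band. The constant $A$ is not explicit. The upper bounds do not cover discrete interferers or receivers that decode the interferers' codebooks.

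## References

[1] A. Splett, C. Kurtzke, and K. Petermann, "Ultimate transmission capacity of amplified optical fiber communication systems taking into account fiber nonlinearities," *Proc. ECOC*, 1993.

[2] P. P. Mitra and J. B. Stark, "Nonlinear limits to the information capacity of optical fibre communications," *Nature*, vol. 411, 2001.

[3] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, "Capacity limits of optical fiber networks," *J. Lightw. Technol.*, vol. 28, 2010.

[4] M. Secondini and E. Forestieri, "Scope and limitations of the nonlinear Shannon limit," *J. Lightw. Technol.*, vol. 35, 2017.

[5] G. Kramer, M. I. Yousefi, and F. R. Kschischang, "Upper bound on the capacity of a cascade of nonlinear and noisy channels," *Proc. IEEE ITW*, 2015.

[6] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," arXiv:1705.00454.

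[7] M. H. Taghavi, G. C. Papen, and P. H. Siegel, "On the multiuser capacity of WDM in a nonlinear optical fiber: Coherent communication," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] V. Ramachandran, G. Liga, A. Barreiro, and A. Alvarado, "Capacity region bounds for the K user dispersive nonlinear optical WDM channel with peak power constraints," arXiv:2110.09405.

[9] V. Ramachandran, "Capacity bounds for optical interference channels subject to average power constraints," arXiv:2610.19715.

[10] H. Ghozlan and G. Kramer, "Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion," arXiv:1503.03124.

[11] E. Agrell and M. Karlsson, "Influence of behavioral models on multiuser channel capacity," arXiv:1501.00950.

[12] J. P. Gordon and L. F. Mollenauer, "Phase noise in photonic communications systems using linear amplifiers," *Opt. Lett.*, vol. 15, 1990.

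[13] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations," arXiv:2007.15827.

[14] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, vol. 130, 2006.

[15] J. Bourgain, "Averages in the plane over convex curves and maximal operators," *J. Analyse Math.*, vol. 47, 1986.

[16] J. García, H. Ghozlan, and G. Kramer, "Energy conservation in optical fibers with distributed brick-walls filters," arXiv:1707.05018.

[17] G. Cappellini and S. Trillo, "Third-order three-wave mixing in single-mode fibers: Exact solutions and spatial instability effects," *J. Opt. Soc. Am. B*, vol. 8, 1991.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

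[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[20] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[21] T. de Fernex, L. Ein, and M. Mustață, "Bounds for log canonical thresholds with applications to birational rigidity," *Math. Res. Lett.*, vol. 10, 2003.

[22] J.-P. Demailly and J. Kollár, "Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds," *Ann. Sci. Éc. Norm. Supér.*, vol. 34, 2001.

[23] M. Saito, "On real log canonical thresholds," arXiv:0707.2308.
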